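# Who Gains from Refined Predictions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A search engine pays for better predictions of ad relevance, but it shares their benefit with the advertisers. We ask how the benefit is divided. Consider a position auction whose values per click are independent with smooth log-concave densities, run by the mechanism that maximizes $(1-\alpha)\cdot\text{welfare}+\alpha\cdot\text{revenue}$. We show that any calibrated refinement of the predictions raises the advertisers' surplus by at most $C$ times the rise in this objective, and we find the best constant $C$ for every vector of slot effects. It equals $2$ for a single slot or for convex slot effects, and it is at most $m+1$ for $m$ slots. It follows that a revenue-maximizing engine keeps at least a $1/(C+1)$ share of any welfare gain, and that refinement is guaranteed not to lower revenue exactly when $\alpha\ge 1-1/C$. Both guarantees fail if log-concavity is weakened to a monotone hazard rate. Both extend to signals that act affinely on values.

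## 1 Introduction

A sponsored search auction combines two inputs. The advertisers report their values per click, and the search engine predicts the *relevance* (click probability) of each ad. The engine can *refine* its predictions by adding features to its model. This improves the match between ads and queries. It also sets the advertisers apart from one another, which can soften competition and leave more of the surplus in their hands.

As an example, let two plumbers compete for one slot. Each serves half of a city, and their values per click are independent exponentials with mean $1$. The engine runs Myerson's revenue-optimal auction [16]. Without the user's location, both ads have relevance $1/2$. With it, one has relevance $1$ and the other $0$. The location feature raises revenue by $1/(4e^2)$ and the plumbers' total surplus by $1/(2e^2)$. So the engine keeps only a third of the welfare gain, although it sets prices optimally both before and after.

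This paper asks how lopsided the division can be. The answer determines how far the engine's incentive to improve its model can fall short of the social incentive. It also determines whether an engine that gives some weight to welfare can lose money by predicting better.

Earlier work concentrates on the direction of these effects. Fu et al. [9] show that more information never lowers optimal revenue, and Tunuguntla et al. [19] prove a result of this kind for a mechanism with multidimensional bids. The revenue of the efficient auction can fall [4, 12], and Badanidiyuru [1] catalogues such failures across auction formats with autobidders. Our starting point is the work of Sundararajan and Talgam-Cohen [18] on the *Pareto optimal* mechanisms $M_\alpha$, which maximize $(1-\alpha)\cdot\text{welfare}+\alpha\cdot\text{revenue}$. They show that refinement never lowers this objective. They also show that "flip-spread" refinements never lower welfare when values are i.i.d. with a monotone hazard rate (MHR).

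One might hope to read off the division from classical bounds. For MHR values, Myerson's revenue is at least half of its own welfare [11] and at least $1/e$ of the optimal welfare [7]. But these bounds compare totals, and we need to compare increments. The plumbers already violate the factor of one half. For general MHR values, we will see that the engine's share of the increment can be arbitrarily small.

Our main result (Section 3) is that the increments obey a sharp bound when values are independent with log-concave densities. Under every $M_\alpha$ and every calibrated refinement, the advertisers gain at most $C$ times what the objective gains. The constant $C$ is an explicit function of the slot effects, and it is the best possible for each choice of them. The priors may differ between advertisers, and no flip-spread condition is needed.

Section 4 derives the consequences for revenue. Under the same assumptions, they are as follows. Here $n$ is the number of advertisers, and positions beyond the last slot count as having effect $0$.

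| Slot effects | $C$ | Revenue is guaranteed not to fall iff | Engine's worst-case share of a welfare gain at $\alpha=1$ |
|---|---|---|---|
| One slot, or any convex sequence | $2$ | $\alpha\ge 1/2$ | $1/3$ |
| $1,\ 0.7,\ 0.7^2,\ 0.7^3$, with $n>4$ | $26/7$ | $\alpha\ge 19/26$ | $7/33$ |
| $m$ equal slots, with $n>m$ | $m+1$ | $\alpha\ge m/(m+1)$ | $1/(m+2)$ |

To our knowledge, the only Pareto optimal mechanism previously known to have monotone revenue under all refinements was Myerson's ($\alpha=1$). We also give a class of multiplicative prediction models in which revenue and advertiser surplus rise together at every step.

Finally, Section 5 extends the bounds to seller signals that both scale and shift the values. This gives a counterpart of the linkage principle [15] for asymmetric bidders with independent log-concave values.

## 2 The Model

### 2.1 The Sponsored Search Market

There are $n\ge2$ advertisers and $m$ slots with effects $s_1\ge\dots\ge s_m>0$. We put $s_k=0$ for $k>m$. Advertiser $i$ has a private value per click $v_i$ and a relevance $p_i\in[0,1]$. In slot $k$ he receives $p_is_k$ expected clicks. We assume $s_1>s_n$, since otherwise the advertisers have nothing to compete for.

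**Definition 2.1 (Slot constant).** Let $d_k=s_k-s_{k+1}$ for $k\ge1$, and let $d_0=0$. The *slot constant* is

$$
C=\max\Big\{\,2+(k-1)\Big(1-\frac{d_{k-1}}{d_k}\Big)\ :\ 1\le k\le n-1,\ d_k>0\Big\}.
$$

The smallest $k$ with $d_k>0$ contributes $k+1\ge2$, and no term exceeds $m+1$. So $2\le C\le m+1$. We have $C=2$ exactly when $d_1\ge\dots\ge d_{n-1}$, that is, when $s_1,\dots,s_n$ is *convex*. Examples are a single slot, linear decay to zero, and geometric or power-law decay with $m\ge n$. The definition and the bound $C\ge2$ give

$$
2d_k+(k-1)(d_k-d_{k-1})^+\le C\,d_k\qquad(1\le k\le n-1).\tag{1}
$$

Values are independent. Each $v_i$ has a distribution $F_i$ supported on an interval in $[0,\infty)$, with a density $f_i$ that is positive and smooth in the interior. Its inverse hazard rate is $\lambda_i=(1-F_i)/f_i$.

We call the value *MHR* if $\lambda_i$ is non-increasing, and *log-concave* if $\ln f_i$ is concave. Log-concave values are MHR [2], and they include uniform, exponential and truncated normal values. All values in this paper are MHR, and so have finite means.

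### 2.2 Prediction Refinements

The query is random. A *prediction scheme* is therefore a random relevance vector $p\in[0,1]^n$. All schemes are independent of the values.

**Definition 2.2 (Refinement).** A scheme $p$ is a (calibrated) *refinement* of a scheme $\bar p$ if $\mathbb E[\,p\mid\bar p\,]=\bar p$.

This holds whenever the two schemes are the conditional click probabilities given two nested sets of features of the auction. It ensures that the coarse auction has the same expected outcome whether we evaluate it with $\bar p$ or with $p$. In [18] the averaging condition is stated separately for each class of query-advertiser pairs. We need it to hold given the whole vector $\bar p$, as it does in the examples of [18].

Following [18], a refinement is *flip-spread* if no ratio $p_i/p_j$ ever lies strictly between $\bar p_i/\bar p_j$ and $1$. We use this notion only for comparison.

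### 2.3 Pareto Optimal Mechanisms

Fix $\alpha\in[0,1]$. The *$\alpha$-virtual value* of advertiser $i$ is $\psi_i=v_i-\alpha\lambda_i(v_i)$. It has slope at least $1$ in $v_i$, so it has a density.

**Definition 2.3 (Mechanism $M_\alpha$ [18]).** The mechanism discards advertisers with $p_i\psi_i\le0$ and assigns the others to slots in decreasing order of $p_i\psi_i$. It charges Myerson's payments, which make it truthful and give zero utility to the lowest value in each support.

Thus $M_0$ is efficient and $M_1$ is revenue-optimal. Let $x_i$ denote the expected clicks of advertiser $i$ given the values and relevances. By Myerson's lemma [16], his expected surplus is $U_i=\mathbb E[\lambda_i(v_i)x_i]$. We write

$$
U=\sum_iU_i,\qquad W=\mathbb E\sum_iv_ix_i,\qquad R=W-U
$$

for advertiser surplus, welfare and revenue. The mechanism's objective is

$$
J=(1-\alpha)W+\alpha R=W-\alpha U=R+(1-\alpha)U.\tag{2}
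$$

For $y\in\mathbb R^n$ with sorted entries $y_{(1)}\ge\dots\ge y_{(n)}$, let $h(y)=\sum_ks_k\,y_{(k)}^+$. This is the best total score of an assignment of advertisers to slots, so $h$ is convex and Lipschitz. We write $p\circ z$ for the coordinatewise product.

**Lemma 2.4.** *For every scheme, $J=\mathbb E\,h(p\circ\psi)$ and $dJ/d\alpha=-U$.*

*Proof.* By (2), $J=\mathbb E\sum_i\psi_ix_i$, which gives the first claim. The allocation of $M_\alpha$ maximizes $W-\alpha U$, so $J$ is convex in $\alpha$ with subgradient $-U$. For each $\alpha$, almost surely no $\psi_i$ vanishes and no two positive scores tie. By dominated convergence $U$ is continuous in $\alpha$, which gives the second claim. ∎

For any quantity $X$, we let $\Delta X$ be its value under $p$ minus its value under $\bar p$. Jensen's inequality gives $\Delta J\ge0$, a fact already shown in [18].

## 3 How Much Can the Advertisers Gain?

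**Theorem 3.1 (Division of the gains).** *Consider a position auction with independent log-concave values, run by $M_\alpha$ for some $\alpha\in[0,1]$. Every refinement satisfies*

$$
\Delta U_i\le\Delta J\ \text{ for each } i,\qquad\text{and}\qquad \Delta U\le C\,\Delta J.
$$

*For every $n$, every vector of slot effects and every $\alpha$, the constant $C$ cannot be lowered, even for i.i.d. values.*

Summing the first inequality would give the factor $n$. The second replaces it by a factor that, for convex slot effects, depends on neither the number of advertisers nor the number of slots.

The reason is that the gain from refinement is a sum of gains from swapping adjacent ads. Each of the two advertisers in a swap can earn rent from it. The advertisers ranked above them can earn rent too, but only to the extent that their presence pushes the swap down to a place where the slot effects drop more steeply. These are the two terms in (1).

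### 3.1 Proof of Main Result

We need two lemmas. The first concerns a single advertiser, and it is the only step that uses log-concavity.

**Lemma 3.2 (Rent inequality).** *Let $v$ be a log-concave value with inverse hazard rate $\lambda$, and let $\psi(v)=v-\alpha\lambda(v)$. Every Lipschitz function $g:\mathbb R\to[0,\infty)$ satisfies*

$$
\mathbb E\big[\lambda(v)\,g'(\psi(v))\big]\le\mathbb E\big[g(\psi(v))\big].
$$

*Proof.* Let $\ell=f'/f$ and $u=-\lambda'=1+\lambda\ell$. Log-concavity gives $\ell'\le0$ and $u\ge0$. Hence

$$
u'=-u\ell+\lambda\ell'\le-u\ell=\frac{u(1-u)}{\lambda}.
$$

Put $w=(1-F)/\psi'=(1-F)/(1+\alpha u)$. Then $0\le w\le1-F$, and

$$
-w'=\frac{f}{1+\alpha u}+\frac{\alpha(1-F)u'}{(1+\alpha u)^2}\le f\cdot\frac{1+2\alpha u-\alpha u^2}{(1+\alpha u)^2}\le f.
$$

Let $[a,b]$ lie in the interior of the support. Integrating by parts and using $g\ge0$,

$$
\int_a^b\lambda\,g'(\psi)\,f\,dv=\int_a^bw\,\frac{d}{dv}g(\psi)\,dv\le w(b)\,g(\psi(b))+\int_a^bg(\psi)\,f\,dv.
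$$

Now let $a$ and $b$ tend to the ends of the support. Since $\psi$ is increasing and $\psi(b)\le b$, the boundary term is $O\big((1+b)(1-F(b))\big)$. This tends to zero because $v$ has a finite mean. The left side converges because $g'$ is bounded and $\mathbb E\lambda(v)\le\mathbb Ev$. ∎

For a bounded random vector $Y$, let $G(Y)=\mathbb E\,h(Y)-h(\mathbb EY)\ge0$ be its *Jensen gap*. Our key lemma limits how much this gap can shrink when coordinates are lowered one at a time. It has the form of the self-bounding condition from concentration of measure [5]. Its proof tracks adjacent swaps, as does the generalized rearrangement inequality of [18].

**Lemma 3.3 (The Jensen gap is self-bounding).** *Let $Y$ be a bounded random vector in $\mathbb R^n$. For each $i$, let $Y^i$ be obtained from $Y$ by replacing $Y_i$ with a bounded random variable that is at most $Y_i$. Then*

$$
\sum_{i=1}^n\big(G(Y)-G(Y^i)\big)\le C\,G(Y).
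$$

*Proof.* **Step 1: a sum over crossings.** Let $L=(L_1,\dots,L_n)$ be affine functions on $[0,1]$, and add the line $L_0\equiv0$. Call $L$ *generic* if no two of $L_0,\dots,L_n$ agree at $0$ or at $1$, and no three agree at any point. For generic $L$, define

$$
H(t)=h(L_1(t),\dots,L_n(t)),\qquad B(L)=H(1)-H(0)-H'(0).
$$

The function $H$ is continuous and piecewise linear. So $B(L)$ is the sum, over its kinks $\tau$, of $1-\tau$ times the jump in slope at $\tau$.

Suppose that $L_a$ and $L_b$, with $0\le a<b\le n$, cross at a time $\tau\in(0,1)$ and at a non-negative height. Let $k-1$ be the number of lines passing above the crossing point.

- If $a\ge1$, the two lines exchange ranks $k$ and $k+1$, where $k\le n-1$. The slope of $H$ jumps by $d_k|L_a'-L_b'|$.
- If $a=0$, the line $L_b$ changes sign while at rank $k$. The slope jumps by $s_k|L_b'|$.

Crossings at negative heights do not affect $H$. Simultaneous crossings involve disjoint pairs of lines, so their jumps add. Let

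$$
\gamma_{ab}=|L_a(1)-L_b(1)|=(1-\tau)\,|L_a'-L_b'|.
$$

Then $B(L)=\sum_{a<b}B_{ab}(L)$, where $B_{ab}(L)$ equals $d_k\gamma_{ab}$ in the first case, $s_k\gamma_{ab}$ in the second, and $0$ if the pair has no such crossing. Every term is non-negative.

**Step 2: lowering one line.** For each $i\ge1$, let $L^i$ be a generic family obtained from $L$ by replacing $L_i$ with an affine function that is at most $L_i$ on $[0,1]$. We claim that for every pair $a<b$,

$$
\sum_{i=1}^n\big(B_{ab}(L)-B_{ab}(L^i)\big)\le C\,B_{ab}(L).\tag{3}
$$

If $B_{ab}(L)=0$, every summand is non-positive. Otherwise, let $k$ be as in Step 1.

A summand with $i\in\{a,b\}$ is at most $B_{ab}(L)$. For $i\notin\{a,b\}$, lowering $L_i$ changes neither the crossing point nor $\gamma_{ab}$. It changes $k$ only if $L_i$ is one of the $k-1$ lines above the crossing, and then $k$ falls by one.

If $a\ge1$, the left side of (3) is therefore at most

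$$
\big(2d_k+(k-1)(d_k-d_{k-1})^+\big)\gamma_{ab},
$$

which is at most $C\,B_{ab}(L)$ by (1). If $a=0$, a fall in $k$ cannot lower $s_k$. Only the summand $i=b$ can then be positive, and the left side is at most $B_{ab}(L)$.

This proves (3). Summing over pairs gives

$$
\sum_{i=1}^n\big(B(L)-B(L^i)\big)\le C\,B(L).\tag{4}
$$

**Step 3: averaging.** Let $\eta$ be uniform on $[0,\delta]^n$ and independent of everything else. Set

$$
L_j(t)=(1-t)\,\mathbb EY_j+t\,Y_j+\eta_j,
$$

and define $L^i$ in the same way from $Y^i$ and the same $\eta$. The $i$th line of $L^i$ is at most $L_i$ on $[0,1]$.

All these families are almost surely generic. Indeed, two given lines almost surely differ at both endpoints. They then meet at most once, and a third line with an independent shift passes through that point with probability zero. So (4) holds almost surely.

We have $H'(0)=\nabla h(\mathbb EY+\eta)\cdot(Y-\mathbb EY)$, which has mean zero given $\eta$. Hence

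$$
\mathbb E\,B(L)=\mathbb E\big[h(Y+\eta)-h(\mathbb EY+\eta)\big]\longrightarrow G(Y)\qquad\text{as }\delta\to0,
$$

because $h$ is Lipschitz. Likewise $\mathbb E\,B(L^i)\to G(Y^i)$. Taking expectations in (4) and letting $\delta\to0$ completes the proof. ∎

*Proof of Theorem 3.1.* By conditioning on $\bar p$, we may assume that $\bar p$ is constant and $\mathbb Ep=\bar p$. For $z\in\mathbb R^n$, define

$$
\Phi(z)=G(p\circ z)=\mathbb E\,h(p\circ z)-h(\bar p\circ z).
$$

This function is non-negative and Lipschitz, and $\Delta J=\mathbb E\,\Phi(\psi)$ by Lemma 2.4.

Fix $p$ and $z_{-i}$. The map $z_i\mapsto h(p\circ z)$ is piecewise linear, and away from finitely many points its slope is the click allocation $x_i$ at virtual values $z$. By Fubini's theorem, $\partial_i\Phi(z)$ is, for almost every $z_i$, the change in the expected clicks of advertiser $i$. Since $\psi_i$ has a density and is independent of $\psi_{-i}$,

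$$
\Delta U_i=\mathbb E\big[\lambda_i(v_i)\,\partial_i\Phi(\psi)\big].
$$

Now define

$$
D_i(z)=\Phi(z)-\inf_{z_i'\le z_i}\Phi(z_i',z_{-i}).
$$

Clearly $0\le D_i\le\Phi$. The infimum is Lipschitz and non-increasing in $z_i$. So $D_i$ is Lipschitz, and $\partial_iD_i\ge\partial_i\Phi$ for almost every $z_i$. Condition on $v_{-i}$ and apply Lemma 3.2 to $g=D_i(\cdot,\psi_{-i})$. This gives

$$
\Delta U_i\le\mathbb E\big[\lambda_i(v_i)\,\partial_iD_i(\psi)\big]\le\mathbb E\,D_i(\psi).\tag{5}
$$

Since $D_i\le\Phi$, we get $\Delta U_i\le\Delta J$.

Next, fix $z$ and choose any $z_i'\le z_i$ for each $i$. Apply Lemma 3.3 with $Y=p\circ z$ and $Y^i=p\circ(z_i',z_{-i})$. Taking the supremum over the $z_i'$ gives $\sum_iD_i(z)\le C\,\Phi(z)$. Together with (5), this yields $\Delta U\le C\,\Delta J$.

Example 3.2 below shows that $C$ cannot be lowered. ∎

### 3.2 Tight Examples and the Role of Log-Concavity

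We start with two settings in which every refinement meets the bound exactly.

**Example 3.1 (Exponential values).** Let the values be i.i.d. exponential with mean $1$, and let only $N$ advertisers have non-zero relevance. Suppose that either the slot effects are convex and $N=2$, or there are $m<n$ equal slots and $N=m+1$. In both cases $N=C$.

If one of these $N$ advertisers has $\psi_i\le0$, the rest do not compete. Then $h(p\circ\psi)$ is linear in $p$, and refinement has no effect. All $N$ virtual values $\psi_i=v_i-\alpha$ are positive with probability $e^{-N\alpha}$, and on this event they are again i.i.d. exponential. Writing $\Delta J_\alpha$ for the gain under $M_\alpha$, we get

$$
\Delta J_\alpha=e^{-C\alpha}\,\Delta J_0.
$$

By Lemma 2.4, $\Delta U=C\,\Delta J$ for every refinement.

For a concrete case, start from relevances $1/N$ and reveal that one uniformly random advertiser has relevance $1$ and the rest $0$. This refinement is flip-spread, and $\Delta J_0=d_{N-1}/N^2>0$. The plumbers are the case of one slot.

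**Example 3.2 (Tightness for all slot effects).** Let $k$ attain the maximum in Definition 2.1. Let the values be i.i.d., each equal to $\alpha$ plus an exponential with mean $1$. Give $k$ advertisers relevance $1$, one advertiser a small relevance $t$, and the rest relevance $0$. The refinement changes $t$ to $0$ or $2t$ with equal probability. Appendix A.1 shows that

$$
\Delta J=k\,d_k\,t^2+O(t^3),\qquad \Delta U=k\big((k+1)d_k-(k-1)d_{k-1}\big)t^2+O(t^3).
$$

Hence $\Delta U/\Delta J\to C$ as $t\to0$.

The last example shows that the assumptions of [18] give no bound on the ratio.

**Example 3.3 (MHR is not enough).** Take one slot with $s_1=1$, two advertisers, and any $\alpha\in(0,1]$. Let $\varepsilon>0$ be small and put $t=\varepsilon/(\alpha+\varepsilon)$. The values are i.i.d. and at least $\alpha$. Their hazard rate is $1$ up to $\alpha+\varepsilon$ and rises steeply after that.

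The coarse relevances are $(1,t)$. The refined relevances are $(1,1)$ with probability $t$ and $(1,0)$ otherwise, so the refinement is flip-spread. Appendix A.2 shows that

$$
\Delta J=O(\varepsilon^2),\qquad\Delta U\ge\varepsilon-O(\varepsilon^2).
$$

For $\alpha=1$, the engine's share of the welfare gain tends to zero with $\varepsilon$. For $\alpha<1$ and small $\varepsilon$, revenue falls by (2).

## 4 Does Refinement Pay?

We first determine which Pareto optimal mechanisms are safe from revenue loss.

**Corollary 4.1 (Revenue threshold).** *Fix $n$ and the slot effects. The mechanism $M_\alpha$ satisfies $\Delta R\ge0$ for all independent log-concave values and all refinements if and only if $\alpha\ge1-1/C$.*

*Proof.* By (2) and Theorem 3.1,

$$
\Delta R=\Delta J-(1-\alpha)\Delta U\ge\big(1-(1-\alpha)C\big)\Delta J.
$$

This is non-negative when $\alpha\ge1-1/C$. For smaller $\alpha$, Example 3.2 has $\Delta R<0$ once $t$ is small. ∎

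Sundararajan and Talgam-Cohen [18] ask which mechanisms besides Myerson's gain both welfare and revenue from flip-spread refinements. Within the Pareto optimal family, Examples 3.1 and 3.3 show that no other mechanism does so for all i.i.d. MHR values, even with one slot. For i.i.d. log-concave values, their welfare theorem and Corollary 4.1 show that every $M_\alpha$ with $\alpha\ge1-1/C$ does. With $m$ equal slots and $m+1$ advertisers, Example 3.1 rules out all smaller $\alpha$.

We next compare the private and social values of a refinement. Let $\Delta W^*$ be the welfare gain of the efficient mechanism $M_0$.

**Corollary 4.2 (The engine's share).** *For independent log-concave values and every refinement, Myerson's mechanism satisfies*

$$
\Delta R\ge\frac{\Delta W}{C+1}\qquad\text{and}\qquad\Delta R\ge e^{-C}\,\Delta W^*.
$$

*The first constant is the best possible for all slot effects. The second is the best possible for convex slot effects and for equal slots.*

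*Proof.* At $\alpha=1$ we have $J=R$, so $\Delta W=\Delta R+\Delta U\le(C+1)\Delta R$. Example 3.2 shows tightness.

For the second bound, Lemma 2.4 and Theorem 3.1 give $\frac{d}{d\alpha}\Delta J_\alpha\ge-C\,\Delta J_\alpha$. So $e^{C\alpha}\Delta J_\alpha$ is non-decreasing on $[0,1]$. Now use $\Delta J_0=\Delta W^*$ and $\Delta J_1=\Delta R$. Example 3.1 attains equality. ∎

So with one slot, if a feature is not worth its cost to a revenue-maximizing engine, then adopting it would raise welfare by at most three times that cost.

These bounds allow the advertisers to lose from refinement. We now give a setting in which both sides gain: a symmetric market where each new feature multiplies the current predictions.

**Theorem 4.3 (Both sides gain).** *Let the values be i.i.d. and log-concave. Let $\bar p_1,\dots,\bar p_n$ be i.i.d., and either constant or such that $\ln\bar p_i$ has a log-concave density. Consider a refinement $p=\bar p\circ\xi$, where $\xi$ is independent of $\bar p$ and $\mathbb E\xi_i=1$ for all $i$. Then $\Delta U\ge0$ and $\Delta W\ge0$ under every $M_\alpha$. If $\alpha\ge1-1/C$, then also $\Delta R\ge0$.*

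*Proof.* By (2) and Corollary 4.1, it suffices to show $\Delta U\ge0$. Let $S_i=\bar p_i\psi_i$ be the coarse score, and for $\sigma>0$ let

$$
\rho(\sigma)=\mathbb E\big[\lambda(v_i)/\psi_i\mid S_i=\sigma\big].
$$

We first show that $\rho$ is non-increasing, by a standard total positivity argument [13]. On the event $\psi_i>0$ we can write $\lambda(v_i)/\psi_i=r(\ln\psi_i)$ with $r$ non-increasing. This settles the case of constant $\bar p_i$.

Otherwise, let $\kappa$ be the density of $\ln\bar p_i$, and let $\mu$ be the law of $\ln\psi_i$ on that event. Then

$$
\rho(e^y)=\frac{\int r(z)\,\kappa(y-z)\,d\mu(z)}{\int\kappa(y-z)\,d\mu(z)}.
$$

For $y<y'$ and $z<z'$, log-concavity gives

$$
\kappa(y-z)\kappa(y'-z')-\kappa(y-z')\kappa(y'-z)\ge0.
$$

Multiplying by $r(z)-r(z')\ge0$ and integrating over $z<z'$ shows that $\rho(e^y)\ge\rho(e^{y'})$.

Now give each advertiser with $S_i>0$ the weight $\xi_iS_i\rho(S_i)$. Conditioning on $(S,\xi)$ shows that the refined surplus is the expected sum of weight times slot effect, when these advertisers are ranked by $\xi_iS_i$. Since $\xi$ is independent of $S$ and has mean one, the coarse surplus is the same expression with the ranking by $S_i$.

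Each of the two sums equals $\sum_kd_k\cdot(\text{total weight of the top }k)$. Fix $k$, and pair each advertiser $i$ who enters the top $k$ with a distinct advertiser $j$ who leaves it. Then $\xi_iS_i\ge\xi_jS_j$ and $S_i\le S_j$, so $i$ has at least the weight of $j$. Hence $\Delta U\ge0$. ∎

The theorem can be iterated without end, because convolution preserves log-concavity. For instance, start from relevances $1/3$, and let the $j$th feature multiply each relevance by an independent factor that is uniform on $[1-2^{-j},1+2^{-j}]$. No step after the first is flip-spread. Yet for i.i.d. log-concave values and $\alpha\ge1-1/C$, every step weakly raises revenue, advertiser surplus and welfare.

## 5 Relation to Signaling

### 5.1 Signals That Scale and Shift Values

A refinement can be viewed as a signal about the item that scales each bidder's value [18]. The signaling literature also studies signals that shift values, and our bounds cover both kinds.

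Let the value of advertiser $i$ for slot $k$ be $p_{ik}v_i+c_{ik}$. Here $p_{ik}\ge0$ and $c_{ik}$ are bounded random variables, independent of the values and known to the seller. A refinement satisfies $\mathbb E[(p,c)\mid(\bar p,\bar c)]=(\bar p,\bar c)$. The mechanism $M_\alpha$ chooses a maximum-weight matching for the weights $p_{ik}\psi_i+c_{ik}$, with payments normalized as before. Call a scheme *separable* if $p_{ik}=s_kp_i$ and $c_{ik}=s_kc_i$.

**Theorem 5.1 (Affine signals).** *Let the values be independent and log-concave, and let $\alpha\in[0,1]$.*

1. *For separable schemes, the bounds of Theorem 3.1 and Corollaries 4.1 and 4.2 hold with the same constant $C$.*
2. *For arbitrary schemes with $m$ slots, $\Delta U\le(m+1)\Delta J$. In particular, $\Delta R\ge0$ whenever $\alpha\ge m/(m+1)$. Neither constant can be improved.*

*Proof.* Condition on the coarse scheme. Let $\Phi(z)\ge0$ be the expected refined optimum minus the coarse optimum, at virtual values $z$. Let $x_i$ be the coefficient $p_{ik}$ of the slot assigned to $i$, or $0$ if he gets none. Then $x_i$ is a subgradient of the optimum in $z_i$. So it is monotone in $v_i$, and $U_i=\mathbb E[\lambda_ix_i]$. The identity $\Delta J=\mathbb E\,\Phi(\psi)$ and inequality (5) follow as before.

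For part 1, apply Lemma 3.3 to $Y=p\circ z+c$. The rest of the argument is unchanged.

For part 2, we show $\sum_iD_i\le(m+1)\Phi$. Fix $z$, and let $A$ be the set of at most $m$ advertisers in an optimal coarse matching. Each $i\in A$ has $D_i\le\Phi$.

Let $V(S)$ be the refined optimum using only the advertisers in $S\subseteq[n]$. For $i\notin A$, lowering $z_i$ leaves the coarse optimum unchanged, so $D_i\le\mathbb E[V([n])-V([n]\setminus i)]$. Shapley [17] showed that the value of an optimal assignment is a submodular function of the set of bidders. Hence

$$
\sum_{i\notin A}D_i\le\mathbb E\big[V([n])-V(A)\big]\le\Phi(z).
$$

The last step holds because the coarse matching uses only $A$, and its expected refined weight is the coarse optimum. Tightness follows from Example 3.1. ∎

Part 2 also covers refinements of the slot effects themselves.

### 5.2 Relation to the Linkage Principle and Price Discrimination

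The linkage principle of Milgrom and Weber [15] says that public information raises revenue in standard auctions with symmetric bidders and affiliated signals. When the information reorders the bidders it can fail, as Board [4] shows for two bidders. Hummel and McAfee [12] recover revenue gains under conditions on the number and balance of the bidders. Ganuza and Penalva [10] show that in symmetric second-price auctions the seller supplies less information than is efficient. Our results allow any number of asymmetric bidders, and ask instead that the mechanism put enough weight on revenue.

With one buyer, the division of the gains from information is a question about third-degree price discrimination. If information about the value is unrestricted, the buyer can receive the entire gain [3]. Our bounds rely on the signal being independent of the private values and acting on them affinely. Conditions under which information raises consumer or total surplus in a monopoly are given in [6, 8, 14].

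For $\alpha=1$, the factor $1/\psi'$ in Lemma 3.2 is the monopoly pass-through rate. Its role in dividing surplus between buyer and seller is well known [6, 20]. Lemma 3.3 is what carries such a one-buyer calculation over to competing advertisers.

## 6 Open Questions

Example 3.3 starts from very unequal relevances. For i.i.d. MHR values and equal coarse relevances, is $\Delta U/\Delta R$ under Myerson's mechanism bounded by a function of the slot effects?

The factor $e^{-C}$ in Corollary 4.2 is tight for convex slot effects and for equal slots. What is the best factor for other slot effects?

## A Appendix

### A.1 Analysis of Example 3.2

Here $\lambda\equiv1$, so $U$ is the expected number of clicks. The $\psi_i$ are i.i.d. exponential with mean $1$. We compute $J$ and $U$ as functions of the weak advertiser's relevance $t$. Each is a sum over $j$ of $d_j$ times the same quantity in an auction with $j$ slots of effect $1$.

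For $j>k$, all relevant advertisers are shown, and the contribution is affine in $t$.

For $j\le k$, let $Z_j$ be the $j$th largest virtual value among the $k$ strong advertisers. It is distributed as $\sum_{l=j}^kE_l/l$, where the $E_l$ are i.i.d. exponential with mean $1$. So the weak advertiser is shown with probability

$$
\pi_j(t)=\mathbb E\,e^{-Z_j/t}=\prod_{l=j}^k\frac{lt}{1+lt}.
$$

When he is shown, his score exceeds $Z_j$ by $t$ on average, and he replaces an ad of relevance $1$. With $\pi=\sum_{j\le k}d_j\pi_j$, we therefore have

$$
J(t)=\text{affine}+t\,\pi(t),\qquad U(t)=\text{affine}-(1-t)\,\pi(t).
$$

Expanding at zero,

$$
\pi(t)=d_k(kt-k^2t^2)+d_{k-1}\,k(k-1)\,t^2+O(t^3).
$$

The coefficient of $t^2$ is thus $kd_k$ in $J$, and $k\big((k+1)d_k-(k-1)d_{k-1}\big)$ in $U$. Replacing $t$ by $0$ or $2t$ preserves the mean of the affine terms and raises the mean of $t^2$ by $t^2$. This gives the stated formulas.

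### A.2 Analysis of Example 3.3

For $K>1$, let $\ell_K$ be a smooth non-increasing function that equals $1$ on $[0,\varepsilon]$ and $1/K$ on $[\varepsilon+1/K,\infty)$. Let $X$ be exponential with mean $1$, and set

$$
v=\alpha+\int_0^X\ell_K(x)\,dx.
$$

The inverse hazard rate at $v$ is $\ell_K(X)$. So $v$ is MHR with a smooth positive density, and $\psi\ge0$.

Call an advertiser *low* if $X<\varepsilon$ and *high* otherwise. He is low with probability $1-e^{-\varepsilon}\le\varepsilon$. As $K\to\infty$, the pair $(\psi,\lambda)$ tends almost surely to $(X,1)$ for a low advertiser and to $(\alpha+\varepsilon,0)$ for a high one. The limits below follow by dominated convergence.

Write $J$ and $U$ as functions of the relevance vector. Since $J(1,t)\ge J(1,0)$,

$$
\Delta J\le t\,\big(J(1,1)-J(1,0)\big)=t\,\mathbb E(\psi_2-\psi_1)^+.
$$

In the limit, $(\psi_2-\psi_1)^+$ vanishes unless advertiser 1 is low, and it is at most $\alpha+\varepsilon$. Hence $\limsup_K\Delta J\le t(\alpha+\varepsilon)\varepsilon=\varepsilon^2$.

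For the surplus, we have $U(1,1)\ge0$ and $U(1,0)=\mathbb E\lambda\to1-e^{-\varepsilon}$. Under the coarse relevances, a high advertiser has limiting score at least $t(\alpha+\varepsilon)=\varepsilon$, while a low advertiser has score below $\varepsilon$. So in the limit the winner has $\lambda>0$ only when both are low, and $\limsup_KU(1,t)\le\varepsilon^2$. Therefore

$$
\liminf_K\Delta U\ge(1-t)(1-e^{-\varepsilon})-\varepsilon^2=\varepsilon-O(\varepsilon^2),
$$

where the implied constant depends only on $\alpha$. Taking $K$ large enough in terms of $\varepsilon$ gives the example.
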